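\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{Inductive Matrix Completion Under Sparse Factor Models\\ Is Hard Even When the Supports Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive matrix completion under a sparse factor model, the target is $APQB$, where $A,B$ are known feature matrices and $P,Q$ have $s$ nonzero entries in total. Soni, Chevalier and Jain showed that a non-convex estimator has error of order $s/m$ from $m$ noisy entries, and they named bilinearity, separately from sparsity, as an obstacle to computing it. We show that bilinearity alone puts this rate out of reach. Suppose the supports of $P$ and $Q$ are revealed. Assuming the bipartite planted clique conjecture of Brennan and Bresler, the best error attainable in polynomial time is $\kappa\sqrt{s/m}$, up to logarithms, over a polynomial range of parameters. Here $\kappa$ measures the size of the rank-one terms of the model. The lower bound holds for uniform sampling, Gaussian noise and estimators with unrestricted output. A semidefinite program matches it with no incoherence or eigenvalue condition on the features. Under a second published conjecture, on sparse PCA, even $s^{5/4-\epsilon}$ entries do not allow consistent estimation in polynomial time.
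\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix $X^*\in\R^{n_1\times n_2}$ given noisy values of a random subset of its entries. Often the rows and columns come with features, as users and items do in a recommender system. \emph{Inductive matrix completion} (IMC) \cite{JD,XJZ} uses them through the model
\begin{equation}\label{eq:model}
X^*=AP^*Q^*B=\sum_{t=1}^r (Ap_t)(B^\top q_t)^\top .
\end{equation}
The features $A\in\R^{n_1\times r_1}$ and $B\in\R^{r_2\times n_2}$ are known. The factor $P^*\in\R^{r_1\times r}$, with columns $p_t$, and the factor $Q^*\in\R^{r\times r_2}$, with rows $q_t^\top$, are unknown.

In a \emph{sparse factor model} the factors have only $s$ nonzero entries between them. Soni, Chevalier and Jain \cite{SCJ} proved that penalized maximum likelihood then has per-entry squared error $\tilde O(s/m)$ from $m$ observations in Gaussian noise, for any features with bounded entries. They gave no efficient algorithm. They also observed that their program would stay non-convex without its $\ell_0$ penalty, because the model is bilinear.

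This paper determines what bilinearity costs. To isolate it, we give the estimator the supports of both factors. In sparse regression, sparse PCA and submatrix estimation, that information removes the computational difficulty, leaving a least squares problem or one singular value decomposition. Here it leaves a sum of rank-one matrices, each confined to known row and column subspaces. We show that this problem still has a polynomial gap between its statistical and computational rates, and we identify the computational rate.

\subsection{Related Works}
The bounds of \cite{SCJ} extend those of \cite{SJHG} for completion without features, where minimax lower bounds are also known \cite{SH}. Efficient methods for IMC with dense factors are studied in \cite{JD,XJZ,YM}. For known groups of features, Li, Liu and Chen \cite{LLC} analyze a sum of nuclear norms under a restricted eigenvalue condition.

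The closest hardness result is due to Le, Riccietti and Gribonval \cite{LRG}. They prove that computing the best factorization with prescribed supports, to inverse-polynomial accuracy, is NP-hard. This concerns one optimization problem on worst-case data, so it leaves open whether another estimator attains the rate $s/m$. The NP-hardness results for completion in \cite{HMRW} likewise restrict the output, and they let an adversary choose the observed entries.

In sparse regression with \emph{unknown} support, lower bounds are known for estimators with sparse output \cite{ZWJ14} and for a class of penalized estimators \cite{ZWJ17}. Unrestricted estimators are treated in \cite{KKMR,BDT}, under a conjecture on sparse PCA with a nearly critical negative spike. As \cite{BDT} notes, the planted clique reductions of \cite{BB} do not reach that regime. We know of no earlier lower bound for unrestricted estimators of \eqref{eq:model} with known supports.

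Our proofs borrow several devices. Turning edges into Gaussians follows Ma and Wu \cite{MW}. Rotating a planted set into a centered, imbalanced vector follows Brennan and Bresler \cite{BB}, and cancelling a mean with rare large values is familiar from robust statistics \cite{DKS}. Cutting a sparse matrix into tiles of low rank is a compression step of Jain, Lin and Sahai \cite{JLS} from cryptography. The upper bound combines the norm of \cite{LLC}, the matrix Dantzig selector \cite{CP} and truncation as in \cite{Min}.

\subsection{Specific Contributions}
Our main result, Theorem~\ref{thm:lower}, is a lower bound of order $\kappa\sqrt{s/m}$ for all polynomial-time estimators, conditional on bipartite planted clique. Theorem~\ref{thm:upper} gives an unconditional estimator with that error for all features and supports. Corollary~\ref{cor:rates} compares the resulting rate with that of \cite{SCJ}. Theorem~\ref{thm:wide} derives a wider gap from the conjecture of \cite{BDT}.

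\subsection{Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator (or Euclidean), nuclear, Frobenius and entrywise maximum norms. A tilde on $O$ or $\Theta$ hides powers of $\log s$. Algorithms are randomized and, as is usual in such reductions, may use real arithmetic and sample Gaussians; see \cite{MW} on discretization. A test \emph{solves} a sequence of testing problems if both of its error probabilities tend to zero.

Consider a bipartite graph with $N_1$ left and $N_2$ right vertices, with the right side split into $K_2$ known parts of equal size. Under $H_0$ each edge is present independently with probability $1/2$. Under $H_1$ we also choose $K_1$ left vertices uniformly, choose one uniform vertex from each right part, and add all edges between the two sets.

\begin{conjecture}[Bipartite planted clique; $k$-BPC in \cite{BB}]\label{conj:bpc}
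Fix $\epsilon>0$. If $N_1,N_2\to\infty$ are polynomially related and $K_i\le N_i^{1/2-\epsilon}$ for $i=1,2$, then no polynomial-time test solves this problem.
\end{conjecture}

The second conjecture is used only in Theorem~\ref{thm:wide}. It is the polynomial-time form of the assumption of \cite{BDT}, at spike strength $(k+1)/(k+2)$.

\begin{conjecture}[Negative-spike sparse PCA]\label{conj:neg}
Let $w$ be uniform among the vectors in $\{0,\pm1\}^d$ with $k$ nonzero entries. We observe independent samples $(u,y)\in\R^d\times\R$. They are standard Gaussian under $H_0$, and under $H_1$ their density is proportional to $\exp\{-\frac12(\|u\|^2+y^2+(y-w^\top u)^2)\}$. For fixed $\delta\in(0,0.1]$, no polynomial-time test solves this problem from $o(\min(d,k^{2-\delta}))$ samples.
\end{conjecture}

We use three standard facts.
\begin{itemize}
\item[(F1)] A binomial or hypergeometric variable with mean at most one is at least $\rho$ with probability at most $1/\rho!$, by a union bound.
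\item[(F2)] For an urn with $M$ balls of two colors, the laws of $N$ draws with and without replacement are within total variation distance $4N/M$ \cite{DF}.
\item[(F3)] Let $G_i$ be independent, centered $d_1\times d_2$ matrices with $\|G_i\|\le R$. If $\|\sum\E G_iG_i^\top\|$ and $\|\sum\E G_i^\top G_i\|$ are at most $w^2$, then $\Pr(\|\sum G_i\|\ge x)\le(d_1+d_2)\exp\{-\frac{x^2/2}{w^2+Rx/3}\}$ \cite{Tropp}.
\end{itemize}

\section{Problem Statement and Main Results}

Each location belongs to the sample $\cS\subset[n_1]\times[n_2]$ independently with probability $\gamma=m/(n_1n_2)$, where $m\ge4$. For $(i,j)\in\cS$ we observe $Y_{ij}$, which is $X^*_{ij}$ plus independent $\cN(0,\sigma^2)$ noise. The matrix $X^*$ has the form \eqref{eq:model}, with
\[
\operatorname{supp}(p_t)\subset I_t,\qquad \operatorname{supp}(q_t)\subset J_t,\qquad s=\sum_t(|I_t|+|J_t|),
\]
for \emph{known} sets $I_t,J_t$. As in \cite{SCJ}, the entries of $X^*,A,B,P^*,Q^*$ are bounded in magnitude by $X_{\max},A_{\max},B_{\max},1,Q_{\max}$, respectively. We track one more quantity, a bound $\kappa$ on the size of the rank-one terms:
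\begin{equation}\label{eq:kappa}
\frac1{n_1n_2}\sum_{t}\|Ap_t\|^2\,\|B^\top q_t\|^2\le\kappa^2 .
\end{equation}
If the terms are mutually orthogonal or entrywise nonnegative, then \eqref{eq:kappa} holds with $\kappa=X_{\max}$. A larger $\kappa$ is needed only when they cancel.

A \emph{problem} fixes the dimensions, the sets $I_t,J_t$, the numbers $m,\sigma,\kappa$ and the entry bounds. An \emph{instance} is a choice of $A,B,P^*,Q^*$ obeying these constraints. An estimator receives the problem together with $A,B,\cS,Y_\cS$, and may output any matrix $\widehat X$. Its risk is
\[
\cR(\widehat X)=\sup_{\text{instances}}\frac{\E\|\widehat X-X^*\|_F^2}{n_1n_2}.
\]
A sequence of problems with $s\to\infty$ is \emph{regular} if $\sigma$ is a positive constant, $X_{\max},A_{\max},B_{\max}=O(\log s)$, and $Q_{\max}$ and all dimensions are at most polynomial in $s$. All proofs appear in Section~\ref{sec:proofs}.

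\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj:bpc}, and fix rationals $0<a<1/16$ and $b\ge0$. There is a regular sequence of problems with $\sigma=1$,
\[
m=\tilde\Theta(s^{1+a+b})\qquad\text{and}\qquad\kappa^2=\tilde\Theta(s^{a-b}),
\]
on which every polynomial-time estimator satisfies, for some $c>0$ and infinitely often,
\[
\cR(\widehat X)\ \ge\ \frac{c}{\log^{3/2}s}\;\kappa\sqrt{\frac sm}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\nu^2=\sigma^2+X_{\max}^2$. For every problem, an estimator defined by a semidefinite program of polynomial size satisfies
\[
\cR(\widehat X)\ \le\ 16\,\nu\kappa\sqrt{\frac{s\log(sm)}m}+\frac{4X_{\max}^2}m .
\]
\end{theorem}

The instances in Theorem~\ref{thm:lower} follow the model exactly, and the noise variance is known. Any estimator for the setting of \cite{SCJ}, where the supports are hidden, is subject to the same bound. The theorem remains true if $I_t,J_t$ are promised to be the exact supports, or if the matrix is much larger than the feature dimensions (Remarks~\ref{rem:exact} and~\ref{rem:tall}).

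\subsection{Implications for Error Rates}

\begin{corollary}\label{cor:rates}
On every regular sequence, some estimator has risk $\tilde O(s/m)$. Under Conjecture~\ref{conj:bpc}, on the sequences of Theorem~\ref{thm:lower}, the best polynomial-time risk is $\kappa\sqrt{s/m}$ up to logarithms. This exceeds $s/m$ by a factor $\tilde\Theta(s^a)$. In particular:
\begin{itemize}
\item[(i)] For each rational $\alpha\in(1,9/8)$ there are such problems with $m=\tilde\Theta(s^\alpha)$ and $\kappa=\tilde\Theta(1)$. Their polynomial-time rate is $\sqrt{s/m}$.
\item[(ii)] For each rational $\alpha\in(1,17/16)$ there are such problems with $m=\tilde\Theta(s^\alpha)=\tilde\Theta(\kappa^2s)$ on which no polynomial-time estimator has risk tending to zero.
\end{itemize}
\end{corollary}

The parameter count $s$ thus governs what is statistically possible, while efficient estimation requires about $\kappa^2s$ observations. The size of the factors, which enters the bound of \cite{SCJ} only through a logarithm, enters the computational rate polynomially.

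Some upper limit on $a$ is necessary, since treating the model as linear in the products of features leaves at most $s^2$ unknowns. We do not claim that $1/16$ is the true limit. The second conjecture gives a larger gap for a simpler support pattern, though without the sharp dependence on $\kappa$.

\begin{theorem}\label{thm:wide}
Assume Conjecture~\ref{conj:neg} and fix $\epsilon\in(0,1/4)$. There is a regular sequence of problems, without the constraint \eqref{eq:kappa}, with $m=\tilde\Theta(s^{5/4-\epsilon})$, on which no polynomial-time estimator has risk tending to zero. In these problems $Q_{\max}=1$, every $J_t$ is $[r_2]$, and any two sets $I_t$ are equal or disjoint.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

In outline, each column of $X^*$ is close to a random vector $y$. A small hidden set of features carries faint copies of a second vector $z$. This vector equals $y$ outside a $1/g$ fraction of the rows, and on those rows it takes large values that cancel its correlation with $y$. Averaging the hidden features recovers $z$, and correcting the exceptional rows then recovers $y$. Both steps involve hidden locations. With many columns, however, those locations can be stored in the \emph{values} of factors whose supports are fixed.

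\paragraph{Parameters.} For powers of two $g,h,L$, put
\[
N=g^{16}h^{26},\quad n=g^{13}h^{19},\quad n_2=g^4h^7,\quad k=g^8h^{12},\quad K=g^6h^9,\quad q=hK,
\]
and let $\rho=\log_2N$ and $\mu=(9hg^2q)^{-1/2}$. Since $a$ and $b$ are rational and $a<1/16$, we can let $N\to\infty$ with $g=N^a$, $h=N^{(1-16a)/26}$ and $L=N^b$. We assume $N$ is large, and use the identities
\begin{equation}\label{eq:ids}
n=Kqg,\qquad nn_2=gN,\qquad k/N=n_2^{-2},\qquad (hk)^2=N,\qquad \mu^2k=h/9 .
\end{equation}

\paragraph{Step 1: the supports.}

\begin{lemma}\label{lem:tile}
Partition $[r_1]\times[r_2]$ into rectangular tiles. Give each tile $\rho$ indices $t$, with $I_t$ and $J_t$ equal to its row and column sets. Suppose $\|W\|_{\max}\le Q_{\max}$ and each tile of $W$ has at most $\rho$ nonzero columns. Then $W=PQ$ with these supports, $\|P\|_{\max}\le1$ and $\|Q\|_{\max}\le Q_{\max}$, where each nonzero $p_tq_t^\top$ is one column of one tile.
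\end{lemma}
\begin{proof}
Assign to each nonzero column $j$ of a tile its own index $t$ from that tile. Let $p_t$ be that column divided by $Q_{\max}$, and let $q_t=Q_{\max}e_j$. Set unused terms to zero.
\end{proof}

Divide $[n]$ into \emph{blocks} of $g$ consecutive rows. Take $r_1=N+n$ and $r_2=n_2$. Cut the first $N$ rows of $[r_1]\times[r_2]$ into $n_2\times n_2$ tiles, and the last $n$ rows into $g\times g$ tiles aligned with the blocks. Our problem has the supports given by Lemma~\ref{lem:tile}, and
\begin{gather*}
n_1=Ln,\qquad \sigma=1,\qquad\gamma=\tfrac12,\qquad \kappa^2=10\rho^2g/L,\\
X_{\max}=\rho,\qquad A_{\max}=2\rho,\qquad B_{\max}=1,\qquad Q_{\max}=3g\rho .
\end{gather*}
By \eqref{eq:ids}, each kind of tile contributes $2\rho N$ to $s$. Hence
\begin{equation}\label{eq:sizes}
s=4\rho N,\qquad m=LgN/2,\qquad \kappa\sqrt{s/m}=\sqrt{80\rho^3}\,/L .
\end{equation}
The sequence is regular and has the stated exponents. It remains to show that no polynomial-time estimator has risk $o(1/L)$.

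\paragraph{Step 2: the vector $z$.}
Collect the blocks into \emph{groups} of $g$ blocks, and the groups into $K$ \emph{sectors} of $q/g$ groups. Index the groups of a sector by the field $\mathbb F$ with $q/g$ elements. Let $V$ be the $\mathbb F_2$-vector space with $2g$ elements, identified as a set with $[g]\times\{\pm1\}$. As $q/g\ge2g$, there is a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F\to V$. On $\Omega=\mathbb F\times V$, a set of size $2q$, define
\[
\psi_\tau(x',x'')=\lambda(\tau x')+x'',\qquad\tau\in\mathbb F .
\]
At a uniform point of $\Omega$ these values are uniform and pairwise independent. Indeed, for $\tau\ne\tau'$ the difference $\psi_\tau-\psi_{\tau'}$ is uniform and depends only on $x'$, while $\psi_\tau$ is uniform given $x'$.

A \emph{key} is an element $x\in\Omega^K$. If $\psi_\tau(x_u)=(c,\varepsilon)$, we \emph{mark} block $c$ of group $\tau$ in sector $u$ with the sign $\varepsilon$. Exactly $n/g$ rows are marked. For $y,\zeta\in\R^n$, define $z=z(x,y,\zeta)$ by
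\begin{equation}\label{eq:z}
z_i=\begin{cases}y_i&\text{if row $i$ is unmarked},\\ (1-g)y_i+\varepsilon g\,\zeta_i&\text{if row $i$ is marked with sign $\varepsilon$}.\end{cases}
\end{equation}
Let $\mathbf 1_x\in\R^{[K]\times\Omega}$ be the indicator of $\{(u,x_u):u\in[K]\}$.

\begin{lemma}\label{lem:T}
From $y,\zeta$ one can compute in polynomial time a matrix $T$ with $T\mathbf 1_x=z(x,y,\zeta)$ for every key $x$. If $y,\zeta$ are independent standard Gaussian vectors, then $\|T\|^2\le8g^2q$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
On sector $u$, the vector $z$ depends on the key only through $x_u$. Let column $(u,x_u)$ of $T$ be this restriction, padded with zeros. Then $T\mathbf 1_x=z$, and $T$ is block diagonal by sectors.

Write $y_c,\zeta_c$ for restrictions to a block $c$. A chi-square bound gives $\|y_c\|^2+\|\zeta_c\|^2\le4g$ for all blocks, except with probability at most $n(2/e)^g$. Fix such $y,\zeta$ and a vector $w$ supported on one sector. Then $\|T^\top w\|^2=2q\,\E\langle w,z\rangle^2$, where the expectation is over a uniform key.

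Put $\alpha_c=\langle w_c,y_c\rangle$ and $\beta_c=\langle w_c,\zeta_c\rangle$. A group with mark $(c,\varepsilon)$ contributes $\sum_{c'}\alpha_{c'}-g\alpha_c+\varepsilon g\beta_c$ to $\langle w,z\rangle$, the sum being over its blocks. This has mean zero and variance at most
\[
\E(g\alpha_c-\varepsilon g\beta_c)^2=g\sum_c(\alpha_c^2+\beta_c^2)\le4g^2\sum_c\|w_c\|^2 .
\]
By pairwise independence the variances of the groups add, so $\E\langle w,z\rangle^2\le4g^2\|w\|^2$.
\end{proof}

\paragraph{Step 3: a distribution of instances.}
Let $\pi$ solve $\pi=(1-(n_2-1)\pi)\,k/N$. By \eqref{eq:ids}, $\pi\le n_2^{-2}$ and $N\pi=(1-o(1))k$. Define a distribution $\mathcal H$ as follows, with all draws independent.
\begin{enumerate}
\item Each feature $l\in[N]$ gets an \emph{owner} $\omega(l)$. It equals each $j\in[n_2]$ with probability $\pi$, and is $0$ otherwise. Put $F_j=\omega^{-1}(j)$, $k_j=|F_j|$ and $v_j=(1+\mu^2k_j)^{-1}$.
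\item For each $j\in[n_2]$, draw a uniform key $x^j$ and $y^j,\zeta^j\sim\cN(0,I_n)$. Put $z^j=z(x^j,y^j,\zeta^j)$ and $z^0=0$.
\item Column $l$ of $Z\in\R^{n\times N}$ is $\mu z^{\omega(l)}+\cN(0,I_n)$. The features are
\[
A=\begin{pmatrix}Z&I_n\\0&0\end{pmatrix}\in\R^{n_1\times r_1},\qquad B=I_{n_2}.
\]
\item Put $Y_{ij}=y^j_i+\cN(0,1-v_j)$ for $i\le n$, and let $Y_{ij}\sim\cN(0,1)$ for $i>n$.
\end{enumerate}
Let $\mathcal F$ denote the owners, the keys and $Z$ together.

\begin{lemma}\label{lem:valid}
One can adjoin to $\mathcal H$ a random matrix $X^*$ and an event $\mathcal G$, determined by $(\mathcal F,X^*)$ and of probability $1-o(1)$, on which the following hold.
\begin{itemize}
\item[(a)] Given $(\mathcal F,X^*)$, the entries of $Y-X^*$ are independent $\cN(0,1)$. Also $y^j_i-X^*_{ij}\sim\cN(0,v_j)$ for $i\le n$, with $v_j\le18/h$.
\item[(b)] $X^*=AP^*Q^*B$ for an instance of the problem in Step 1.
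\end{itemize}
\end{lemma}
\begin{proof}
By a Chernoff bound, all $k_j\ge k/2$ with probability $1-o(1)$. We work on this event, and set $X^*=0$ outside it. By \eqref{eq:ids}, $v_j\le18/h\le1/2$.

Given the owners and keys, the Gaussian vectors $(y^j_i,\zeta^j_i,(Z_{il})_{l\in F_j})$ are independent over pairs $(i,j)$, since the sets $F_j$ are disjoint. So given $\mathcal F$, the $y^j_i$ are independent Gaussians, say with means $\hat y_{ij}$ and variances $v_{ij}$. If row $i$ is unmarked by $x^j$, each $Z_{il}$ with $l\in F_j$ is $\mu y^j_i$ plus unit noise. Hence
\begin{equation}\label{eq:post}
\hat y_{ij}=\mu v_j\sum_{l\in F_j}Z_{il},\qquad v_{ij}=v_j .
\end{equation}
If row $i$ is marked, then $Z$ depends on $y^j_i$ only through $z^j_i$. So $v_{ij}$ is at least the variance of $y^j_i$ given $z^j_i$, which by \eqref{eq:z} is $g^2/((g-1)^2+g^2)\ge1/2\ge v_j$.

The law of $(\mathcal F,y,Y)$ is therefore unchanged if, given $\mathcal F$, we first draw $X^*_{ij}\sim\cN(\hat y_{ij},v_{ij}-v_j)$ and then $y^j_i\sim\cN(X^*_{ij},v_j)$, independently over entries. Put $X^*_{ij}=0$ for $i>n$. This gives (a).

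For (b), let $W_1\in\R^{N\times n_2}$ have entry $\mu v_j$ at $(l,j)$ for $l\in F_j$, and zeros elsewhere. Let $W_2$ be the first $n$ rows of $X^*$ minus $ZW_1$. Then $X^*=AW$, where $W$ is $W_1$ stacked on $W_2$. By \eqref{eq:post}, column $j$ of $W_2$ vanishes outside the rows marked by $x^j$.

The number of owned features in a tile of $W_1$ is $\mathrm{Bin}(n_2,n_2\pi)$. The number of marked columns in a tile of $W_2$ is $\mathrm{Bin}(g,1/g)$. Both means are at most one, and $1/\rho!$ is smaller than any inverse power of $N$. By (F1), all these counts are at most $\rho$ with probability $1-o(1)$.

Given the owners and keys, the entries of $X^*$, $Z$ and $W_2$ are centered Gaussians with standard deviations at most $1$, $2$ and $3g$. For the last bound, note that $(ZW_1)_{ij}$ is $(1-v_j)z^j_i$ plus independent noise of variance $v_j(1-v_j)$, so its variance is at most $2g^2+1$. Thus with probability $1-o(1)$,
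\[
\|X^*\|_{\max}<\rho,\qquad\|Z\|_{\max}<2\rho,\qquad\|W_2\|_{\max}<3g\rho .
\]
Let $\mathcal G$ be the intersection of these events. On $\mathcal G$, Lemma~\ref{lem:tile} gives $W=P^*Q^*$ with the required supports and entry bounds.

It remains to check \eqref{eq:kappa}. A tile of $W_1$ containing $f\le\rho$ features of $F_j$ gives a term of squared norm at most $n(2\rho\mu v_jf)^2\le4\rho^3n\mu^2v_j^2f$. Summing over tiles gives at most $4\rho^3n\mu^2k_jv_j^2\le4\rho^3nv_j=o(n)$ for each $j$. The terms of $W_2$ contribute $\|W_2\|_F^2\le(nn_2/g)(3g\rho)^2$. The total is less than $10\rho^2g\,nn_2=\kappa^2n_1n_2$.
\end{proof}

\paragraph{Step 4: the reduction.}
Suppose a polynomial-time estimator has risk $o(1/L)$. Take a graph with $N_1=hN$ left vertices and $K_1=hk$, whose right side is $[K]\times\Omega$, split into $K_2=K$ parts. By \eqref{eq:ids}, $K_1^2/N_1=1/h$, and $K_2^2/N_2=1/(2h)$, so Conjecture~\ref{conj:bpc} applies. Under $H_1$ the planted right vertices form a uniform key $x$. We embed the graph in one random column of an instance.

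\emph{From edges to Gaussians.} Keep the first $N$ left vertices. Let $\theta=h^{-1/2}$ and let $\phi$ be the standard Gaussian density. Let $f_1$ be the density of $\cN(\theta,1)$ conditioned to be at most $1/(2\theta)$. The conditioning removes mass at most $e^{-h/32}$, so $f_1/\phi\le e^{1/2}/(1-e^{-h/32})<2$. Hence $f_0=2\phi-f_1$ is a density, and both can be sampled by rejection. Replace each edge by a draw from $f_1$ and each non-edge by a draw from $f_0$.

This gives vectors $\xi_1,\dots,\xi_N\in\R^{[K]\times\Omega}$. Under $H_0$ they are independent standard Gaussians. Under $H_1$, by (F2) and the bound on the removed mass, their joint law with the planted sets is within total variation distance $o(1)$ of
\begin{equation}\label{eq:ideal}
\xi_l=\theta\chi_l\mathbf 1_x+\cN(0,I),\qquad\chi_l\ \text{independent Bernoulli}(k/N).
\end{equation}

\emph{The features.} Draw a uniform index $j^*\in[n_2]$. Draw $y^j,\zeta^j$ for all $j$, and keys $x^j$ for $j\ne j^*$, as in $\mathcal H$. Build $T$ from $y^{j^*},\zeta^{j^*}$. Put $\bar T=T/(3g\sqrt q)$ if this has norm at most one, and $\bar T=0$ otherwise. With fresh $\xi'_l\sim\cN(0,I_n)$, form
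\[
\eta_l=\bar T\xi_l+(I-\bar T\bar T^\top)^{1/2}\xi'_l .
\]
Independently for each $l$, assign feature $l$ to each column $j\ne j^*$ with probability $\pi$, these outcomes being exclusive. If it is assigned to $j$, let column $l$ of $Z$ be $\mu z^j+\cN(0,I_n)$. Otherwise let that column be $\eta_l$.

\emph{The test.} We know $k_j$ for $j\ne j^*$. Draw $\cS$, and let $U$ be the set of $i\le n$ with $(i,j^*)\notin\cS$. For each guess of $k_{j^*}$ in $\{0,\dots,N\}$, form $Y$ as in item 4 of $\mathcal H$ and run the estimator on $A,B,\cS,Y_\cS$. Let $\hat x$ be column $j^*$ of its output restricted to $U$, and let $y_U$ be $y^{j^*}$ restricted to $U$. Declare $H_1$ if, for some guess,
\begin{equation}\label{eq:test}
\langle\hat x,y_U\rangle>n^{1/4}\|\hat x\| .
\end{equation}

\emph{Under $H_0$.} Whatever $\bar T$ is, the $\eta_l$ are independent $\cN(0,I_n)$. So $Z$ is independent of $y^{j^*}$, and given $j^*$ and the estimator's input, $y_U$ is standard Gaussian. The test declares $H_1$ with probability at most $(N+1)e^{-\sqrt n/2}=o(1)$.

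\emph{Under $H_1$.} By \eqref{eq:ideal} and Lemma~\ref{lem:T}, at a cost of $o(1)$ in total variation we may assume that
\[
\eta_l=\mu\chi_l\,z(x,y^{j^*},\zeta^{j^*})+\cN(0,I_n).
\]
Put $x^{j^*}=x$, and let $j^*$ own the unassigned features with $\chi_l=1$. A feature has this owner with probability $(1-(n_2-1)\pi)k/N=\pi$. So for the correct guess the data have law $\mathcal H$ and are independent of $j^*$.

Adjoin $X^*$ by Lemma~\ref{lem:valid}. On $\mathcal G$ the estimator faces a valid instance, so
\[
\E\big[\|\widehat X-X^*\|_F^2\,;\,\mathcal G\big]\le n_1n_2\cdot o(1/L)=o(nn_2).
\]
Since $j^*$ is uniform and independent, the squared error in column $j^*$ is $o(n)$ in probability. With Lemma~\ref{lem:valid}(a), this gives $\|\hat x-y_U\|^2=o(n)$ in probability. Also $\|y_U\|^2/n\to1/2$ in probability. So \eqref{eq:test} holds with probability $1-o(1)$.

The test runs in polynomial time and solves the planted problem, contradicting Conjecture~\ref{conj:bpc}. By \eqref{eq:sizes}, the theorem follows. \qed

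\begin{remark}[Exact supports]\label{rem:exact}
Clipping an estimator to $[-X_{\max},X_{\max}]$ does not increase its error, and it makes the expected error continuous in $(P^*,Q^*)$. Our instances satisfy \eqref{eq:kappa} and the bound on $X^*$ strictly. They are therefore limits of instances in which all $s$ permitted entries are nonzero, and the lower bound holds for that subclass.
\end{remark}

\begin{remark}[Large matrices]\label{rem:tall}
Repeat every row of $A$ and every column of $B$ a polynomial number $M$ of times, and put $\gamma=1/(2M^2)$. This leaves $s$, $m$ and $\kappa$ unchanged. Each original entry is unobserved with probability at least $1/2$, and by (F1), with probability $1-o(1)$ none is observed more than $\rho$ times. For the repeated observations of an entry with $i\le n$, the reduction supplies $y^j_i\mathbf 1+\cN(0,I-v_j\mathbf 1\mathbf 1^\top)$, skipping any guess for which this is not a valid covariance. The correct guess is retained since $\rho v_j\le1$, and the resulting noise is again independent $\cN(0,1)$. After averaging the estimate over copies, the same test applies. Thus the theorem also holds with $n_1\gg r_1$ and $n_2\gg r_2$.
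\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $s_t=|I_t|+|J_t|$. Let the columns of $U_t$ be an orthonormal basis for the span of the columns of $A$ indexed by $I_t$. Define $V_t$ likewise from the rows of $B$ indexed by $J_t$, and drop any $t$ for which a span is zero. By \eqref{eq:kappa} and Cauchy--Schwarz, $X^*$ lies in the convex set
\[
\mathcal C=\Big\{\sum_tU_tC_tV_t^\top:\ \sum_t\sqrt{s_t}\,\|C_t\|_*\le\kappa\sqrt{s\,n_1n_2}\Big\}.
\]

We first estimate each $M_t=U_t^\top X^*V_t$. Fix $t$, let $u_i^\top$ and $v_j^\top$ be the rows of $U_t$ and $V_t$, and put
\[
G_{ij}=\gamma^{-1}\mathbf 1\{(i,j)\in\cS\}\,Y_{ij}\,u_iv_j^\top,\qquad w^2=\nu^2s_t/\gamma,\qquad\Lambda=\log(sm).
\]
These matrices are independent, and $\sum_{ij}\E G_{ij}=M_t$. Moreover
\[
\sum_{ij}\E G_{ij}G_{ij}^\top\preceq\frac{\nu^2}\gamma\sum_j\|v_j\|^2\sum_iu_iu_i^\top\preceq w^2I,
\]
and the same bound holds for $\sum_{ij}\E G_{ij}^\top G_{ij}$. Let $\widehat M_t$ be the sum of those $G_{ij}$ with $\|G_{ij}\|\le\tau$, where $\tau=w/\sqrt\Lambda$.

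For a rank-one matrix $G$ and unit vectors $e,f$, we have $|e^\top Gf|\,\|G\|=\|G^\top e\|\,\|Gf\|$. So by Cauchy--Schwarz,
\[
|e^\top(\E\widehat M_t-M_t)f|\le\tau^{-1}\sum_{ij}\E\,\|G_{ij}^\top e\|\,\|G_{ij}f\|\le w^2/\tau=w\sqrt\Lambda .
\]
Truncating and centering do not increase the two second-moment matrices. Applying (F3) with $R=2\tau$ gives $\|\widehat M_t-\E\widehat M_t\|\le3w\sqrt\Lambda$, except with probability at most $s_te^{-\Lambda}$. Define
\[
\Phi(X)=\max_t\ s_t^{-1/2}\,\|U_t^\top XV_t-\widehat M_t\| .
\]
By a union bound, $\Phi(X^*)\le4\nu\sqrt{\Lambda/\gamma}$ with probability at least $1-1/m$.

Let $\widetilde X$ minimize $\Phi$ over $\mathcal C$, which is a semidefinite program. Let $\widehat X$ be $\widetilde X$ with entries clipped to $[-X_{\max},X_{\max}]$. Since $\widetilde X$ and $X^*$ lie in $\mathcal C$, their difference is $D=\sum_tU_tD_tV_t^\top$ with $\sum_t\sqrt{s_t}\|D_t\|_*\le2\kappa\sqrt{sn_1n_2}$. On the event above, $\|U_t^\top DV_t\|\le2\sqrt{s_t}\,\Phi(X^*)\le8\nu\sqrt{s_t\Lambda/\gamma}$ for every $t$. Therefore
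\[
\|\widehat X-X^*\|_F^2\le\|D\|_F^2=\sum_t\langle U_t^\top DV_t,D_t\rangle\le16\,\nu\kappa\sqrt{s\Lambda\,n_1n_2/\gamma}.
\]
Off that event, the squared error per entry is at most $4X_{\max}^2$. Dividing by $n_1n_2$ and using $m=\gamma n_1n_2$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

We use the oracle inequality of \cite{SJHG}, restated in Section 3.1 of \cite{SCJ}, with Gaussian noise and a constant penalty. Let $\mathcal X$ be a finite set of matrices whose entries, like those of $X^*$, are bounded by $X_{\max}$. Then maximum likelihood over $\mathcal X$ satisfies, for an absolute constant $C$,
\[
\frac{\E\|\widehat X-X^*\|_F^2}{n_1n_2}\le C\Big(\min_{X\in\mathcal X}\frac{\|X-X^*\|_F^2}{n_1n_2}+\nu^2\,\frac{\log(m|\mathcal X|)}m\Big).
\]
Take $\mathcal X$ to be the clipped products $APQB$ whose $s$ free entries lie on a grid. On a regular sequence, a grid of inverse-polynomial spacing makes the minimum at most $1/m$ and has $\log|\mathcal X|=O(s\log s)$. The risk is then $\tilde O(s/m)$.

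The polynomial-time rate follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, since minimizing $\Phi$ to inverse-polynomial accuracy changes the upper bound negligibly. Its ratio to $s/m$ is $\kappa\sqrt{m/s}=\tilde\Theta(s^a)$. For (i), take $a=b=(\alpha-1)/2$. For (ii), take $a=\alpha-1$ and $b=0$, so that $L=1$. \qed

\subsection{Proof of Theorem~\ref{thm:wide}}

Let $n_2$ be a power of two, and put $k=n_2^2$, $d=n_2^4$, $n_1=n=\lfloor d^{1-\epsilon}\rfloor$ and $\rho=\log_2d$. Let $W\in\R^{d\times n_2}$ have independent columns $w_j$, distributed as $w$ in Conjecture~\ref{conj:neg}. Given $W$, draw the $n$ rows $(u,y)\in\R^d\times\R^{n_2}$ of $(A,Y)$ independently from the density proportional to
\begin{equation}\label{eq:multi}
\exp\big\{-\tfrac12\big(\|u\|^2+\|y\|^2+\|y-W^\top u\|^2\big)\big\}.
\end{equation}
Given $A$ and $W$, the matrix $Y$ is $X^*=AW/2$ plus independent noise of variance $\sigma^2=1/2$. Take $B=I$, $\gamma=1/2$ and $A_{\max}=X_{\max}=\rho$.

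Cut $W$ into $n_2\times n_2$ tiles. Each column is nonzero in a given tile with probability at most $n_2k/d=1/n_2$, independently. The Gaussian law \eqref{eq:multi} has covariance at most $I$. By (F1), Lemma~\ref{lem:tile} and Gaussian tail bounds, we obtain with probability $1-o(1)$ an instance with $Q_{\max}=1$, $s=2\rho d$ and $m=nn_2/2=\tilde\Theta(s^{5/4-\epsilon})$.

Integrating out $y$ shows that $u$ has covariance $(I+WW^\top/2)^{-1}$. So the rows of $X^*$ have covariance $\frac12(I-(I+W^\top W/2)^{-1})$. By (F1), with probability $1-o(1)$ any two columns of $W$ overlap in at most $\rho$ places. Then $W^\top W\succeq(k-n_2\rho)I$, and every entry of $X^*$ has variance $1/2-o(1)$.

For the reduction, take $n+n_2-1$ samples from the problem in Conjecture~\ref{conj:neg}. This is $o(k^{2-\delta})$ for $\delta=\min(\epsilon,0.1)$, and $k^2=d$. Draw a uniform $j^*$, and call the samples $(u,y_{j^*})$. Draw $w_j$ for $j\ne j^*$. To each sample append independent standard Gaussians $y_j$, and the quantities
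\[
e_j=y_j-w_j^\top u+\cN(0,1),\qquad j\ne j^* .
\]
The $e_j$ form a matrix with $n_2-1$ columns. From it alone, compute a matrix $O$ with $n$ orthonormal rows that annihilates it. Apply $O$ to the matrix of samples $(u,y)$ to obtain $(A,Y)$.

Given the $w_j$, the vector $(u,y,e)$ is jointly Gaussian, so $(u,y)$ is a linear function of $e$ plus a residual independent of $e$. The map $O$ removes the linear part and produces $n$ independent copies of the residual. The residual has the law of $(u,y)$ given $e=0$. Its density is proportional to the original density times $\exp\{-\frac12\sum_{j\ne j^*}(y_j-w_j^\top u)^2\}$.

Under $H_1$ this is \eqref{eq:multi} with $w_{j^*}=w$, and $(W,A,Y)$ is independent of $j^*$. Under $H_0$, column $j^*$ of $Y$ is standard Gaussian and independent of $A$ and the other columns.

Run the estimator and apply the test \eqref{eq:test}, with $y_U$ the unobserved part of column $j^*$ of $Y$. Under $H_0$ it errs with probability at most $e^{-\sqrt n/2}$. If the risk tends to zero, then under $H_1$ the vector $\hat x$ is within $o(\sqrt n)$ of the corresponding part of $X^*$, in probability. Both $\|\hat x\|^2/n$ and $\langle\hat x,y_U\rangle/n$ then tend to $1/4$ in probability, so the test declares $H_1$ with probability $1-o(1)$. This contradicts Conjecture~\ref{conj:neg}. \qed

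\begin{thebibliography}{99}

\bibitem{JD} P.~Jain and I.~S. Dhillon, ``Provable inductive matrix completion,'' arXiv:1306.0626, 2013.

\bibitem{XJZ} M.~Xu, R.~Jin, and Z.-H. Zhou, ``Speedup matrix completion with side information: Application to multi-label learning,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{SCJ} A.~Soni, T.~Chevalier, and S.~Jain, ``Noisy inductive matrix completion under sparse factor models,'' arXiv preprint, September 2016.

\bibitem{SJHG} A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~6, 2016.

\bibitem{SH} A.~V. Sambasivan and J.~D. Haupt, ``Minimax lower bounds for noisy matrix completion under sparse factor models,'' arXiv:1510.00701, 2015.

\bibitem{YM} Y.~Yang and C.~Ma, ``Sample-efficient inductive matrix completion with noise and inexact side-information,'' arXiv:2605.17189, 2026.

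\bibitem{LLC} G.~Li, X.~Liu, and K.~Chen, ``Integrative multi-view reduced-rank regression: Bridging group-sparse and low-rank models,'' arXiv:1807.10375, 2018.

\bibitem{LRG} Q.-T. Le, E.~Riccietti, and R.~Gribonval, ``Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support,'' arXiv:2112.00386, 2021.

\bibitem{HMRW} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz, ``Computational limits for matrix completion,'' in \emph{Conference on Learning Theory}, 2014.

\bibitem{ZWJ14} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan, ``Lower bounds on the performance of polynomial-time algorithms for sparse linear regression,'' in \emph{Conference on Learning Theory}, 2014.

\bibitem{ZWJ17} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan, ``Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators,'' \emph{Electronic Journal of Statistics}, vol.~11, 2017.

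\bibitem{KKMR} J.~A. Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' arXiv:2402.15409, 2024.

\bibitem{BDT} R.-D. Buhai, J.~Ding, and S.~Tiegel, ``Computational-statistical gaps for improper learning in sparse linear regression,'' arXiv:2402.14103, 2024.

\bibitem{BB} M.~Brennan and G.~Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{MW} Z.~Ma and Y.~Wu, ``Computational barriers in minimax submatrix detection,'' \emph{Annals of Statistics}, vol.~43, no.~3, 2015.

\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{JLS} A.~Jain, H.~Lin, and A.~Sahai, ``Indistinguishability obfuscation from well-founded assumptions,'' in \emph{ACM Symposium on Theory of Computing}, 2021.

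\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Transactions on Information Theory}, vol.~57, no.~4, 2011.

\bibitem{Min} S.~Minsker, ``Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries,'' \emph{Annals of Statistics}, vol.~46, no.~6A, 2018.

\bibitem{DF} P.~Diaconis and D.~Freedman, ``Finite exchangeable sequences,'' \emph{Annals of Probability}, vol.~8, no.~4, 1980.

\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, vol.~12, no.~4, 2012.

\end{thebibliography}

\end{document}
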